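\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,booktabs,tabularx,parskip}
\usepackage[algo2e,linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Atot}{\cA_{\mathrm{tot}}}
\newcommand{\otilde}{\tilde{O}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\br}{\bm{r}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
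\newcommand{\bz}{\bm{z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\SignVI}{\textnormal{\texttt{SignVI}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{argmax}
\SetKwInput{KwInput}{Input}

\title{Sign-Step Variance Reduced Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Jin, Karmarkar, Sidford, and Wang: given a generative model of a Markov decision process with $\Atot$ state-action pairs, rewards in $[0,1]$, and discount factor $\gamma$, an $\epsilon$-optimal policy and $\epsilon$-optimal values can be found with $\otilde(\Atot[(1-\gamma)^{-3}\epsilon^{-2}+(1-\gamma)^{-2}])$ samples and time in $O(\Atot)$ space. Their bound for a known transition matrix follows along the way. Our algorithm moves each value by a fixed step in the direction of its estimated Bellman residual. Whatever samples are drawn, every state either ends with a tiny estimated residual or has moved in one direction throughout. Correctness then follows from a maximum principle applied to the last iterate alone. The proof needs no monotone iterates, confidence bonuses, or variance estimates, and no recursion for the value error from one step to the next.
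\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

How quickly, and in how little memory, a Markov decision process can be solved is a basic question in reinforcement learning. We study it for a tabular \emph{discounted Markov decision process (DMDP)}. There is a finite set of states $\cS$, and each $s\in\cS$ has a finite, nonempty set of actions $\cA_s$. We write $\cA$ for the set of state-action pairs and $\Atot:=|\cA|$. Playing $a$ at $s$ earns a known reward $\br_a(s)\in[0,1]$ and leads to a state drawn from $\bp_a(s)$, the $(s,a)$-th row of a stochastic matrix $\bP\in\R^{\cA\times\cS}$. Rewards are discounted by $\gamma\in(0,1)$ per round, and throughout we write
\[
H:=(1-\gamma)^{-1}.
\]
A \emph{policy} $\pi$ selects one action per state. Its expected discounted reward from $s$ is $\bv^\pi(s)$, and $\bv^\star(s):=\max_\pi\bv^\pi(s)$. Values $\bv\in\R^\cS$ are \emph{$\epsilon$-optimal} if $\|\bv-\bv^\star\|_\infty\le\epsilon$, and a policy $\pi$ is $\epsilon$-optimal if $\bv^\pi$ is.

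In the \emph{offline setting}, $\bP$ is given as a list of its $\nnz(\bP)$ nonzero entries. In the \emph{sample setting}, we may only query a \emph{generative model}, which answers $(s,a)$ with an independent draw from $\bp_a(s)$. Up to logarithmic factors, $\Atot H^3\epsilon^{-2}$ queries are necessary and sufficient \cite{AMK13,FYY19,AKY20,LWCGC20}. These upper bounds store and solve an empirical model. Variance-reduced value iteration \cite{SWWY18,SWWYY18} attains the same bound for $\epsilon\le1$, in both samples and time, with only $O(\Atot)$ space. Jin, Karmarkar, Sidford, and Wang \cite{JKSW24} extended this to $\epsilon\le\sqrt H$ by truncating the steps of value iteration and estimating their effect recursively.

Their proof inherits a chain of devices from \cite{SWWYY18}. To certify a policy, the iterates are kept monotone. To keep them monotone, each estimate is shifted down by a confidence bound. To make that bound sharp, variances are estimated too. The resulting errors are then propagated through the truncated iteration. \emph{Is any of this needed to prove the theorem?}

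\subsection{Our results}

We show that the whole chain can be removed. We prove the main theorem of \cite{JKSW24} and its offline counterpart with a simpler algorithm and a shorter analysis. As usual, arithmetic operations and queries take unit time, space is the number of stored scalars, and $\otilde(\cdot)$ hides polylogarithmic factors in $\Atot$, $H$, $\epsilon^{-1}$, and $\delta^{-1}$.

\begin{theorem}[{\cite[Theorem 1.1]{JKSW24}}]\label{thm:sample}
Let $\epsilon>0$ and $\delta\in(0,1)$. Given a generative model, one can compute values and a policy that are both $\epsilon$-optimal with probability at least $1-\delta$, using $\otilde(\Atot[H^3\epsilon^{-2}+H^2])$ samples and time and $O(\Atot)$ space.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.2]{JKSW24}}]\label{thm:offline}
Let $\epsilon>0$ and $\delta\in(0,1)$. Given $\bP$, one can compute values and a policy that are both $\epsilon$-optimal with probability at least $1-\delta$, in $\otilde(\nnz(\bP)+\Atot H^2)$ time.
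\end{theorem}

The only facts about DMDPs that we use without proof are the Bellman equations. We use one concentration inequality and include its three-line proof. Table~\ref{tab:proofs} compares our argument with the original. We do not revisit the problem-dependent refinement in Section~4 of \cite{JKSW24}.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:sample}.}\label{tab:proofs}
\smallskip
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
\textbf{Task} & \textbf{\cite{JKSW24}} & \textbf{This paper}\\
\midrule
Estimation & Sample means with downward shifts, using empirical variances & Plain sample means\\
\midrule
Convergence & Approximate contraction at each step, unrolled by induction & Maximum principle at the last step\\
\midrule
Policy & Monotonicity invariant maintained at each step & Greedy policy, by the same maximum principle\\
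\midrule
Variance & Two lemmas imported from \cite{SWWYY18}, and accuracy of the empirical variance & One quadratic identity\\
\midrule
Concentration & Freedman, Bernstein, and Hoeffding & One exponential moment bound\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Comparison with later work.}
Chen, Lu, and Zhang \cite{CLZ26} recently removed the additive $\Atot H^2$ term from the sample complexity, using $O(\Atot\log(2H))$ space. Their method uses truncation, monotone iterates, and empirical variance bonuses. It adds a dyadic hierarchy of estimators and a second sequence of values that certifies the policy. We do not recover their improvement, which concerns $\epsilon>\sqrt H$.

Lee, Bravo, and Cominetti \cite{LBC25} combine recursive sampling with Halpern's iteration to make the Bellman residual small, mainly for average-reward problems. Zurek and Chen \cite{ZC26} sharpen the average-reward bounds by running that method on rewards reshaped by a reference solution. Like these two works, we obtain our policy from a small residual.

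\subsection{Overview of approach}\label{sec:approach}

As in \cite{SWWY18,SWWYY18,JKSW24}, it suffices to turn $\alpha$-optimal values $\bv^{(0)}$ into $\alpha/2$-optimal values and an $\alpha$-optimal policy, and then to repeat. We describe how we do so and where each idea comes from.

\paragraph{Recursive estimates with small steps.}
We maintain values $\bv$ and an estimate $\bq$ of $\br+\gamma\bP\bv$. We initialize $\bq$ from an \emph{offset} $\bx\approx\bP\bv^{(0)}$. Whenever $\bv$ changes by $\bd$, we add a one-sample estimate of $\gamma\bP\bd$ to $\bq$. After $N$ steps of size $\tau=2\alpha/N$, the accumulated noise is about $\alpha/\sqrt N$. This is at the tolerable level $\alpha/H$ once $N\approx H^2$. Pairing small steps with a recursive estimator (as in \cite{NLST17}) is the central idea of \cite{JKSW24}, and we keep it.

\paragraph{Sign steps.}
Each $\bv(s)$ takes a step of length exactly $\tau$ toward its target $\max_a\bq_a(s)$. The target moves by at most $\tau$ per step, whatever samples are drawn. So once a value catches its target, the two stay within $2\tau$. A value that never catches its target travels the full distance $2\alpha$ and overshoots $\bv^\star(s)$ by at least $\alpha$. Sign steps are familiar in optimization (e.g., \cite{BWAA18}), but we have not seen this argument applied to DMDPs.

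\paragraph{Only the last iterate matters.}
We view the final error $\bxi=\bq-\br-\gamma\bP\bv$ as a perturbation of the rewards, as Wainwright \cite{Wai19} does for the offset error. Consider the state where $\bv$ lies furthest below $\bv^\star$, after allowing for this perturbation. A deficit there forces a large positive residual. That state then never caught its target, so it has overshot $\bv^\star$, a contradiction. The mirror argument bounds $\bv$ from above in terms of the value of the greedy policy. Thus the policy guarantee costs nothing extra. This argument and the preceding one are our contribution.

\paragraph{Variance under all actions.}
The greedy policy depends on the samples, so we must control the offset error at every action. Because $\bv^\star(s)\ge\gamma\bp_a(s)^\top\bv^\star$ for all $a$, a single quadratic function of $\bv^\star$ drops, in discounted expectation, by at least $\gamma$ times the variance of $\bv^\star$ under every action. This is a one-step form of the total variance bound of \cite{AMK13}. The extension to all actions also appears in \cite{CLZ26}, as does the device of bounding errors by the one-step drop of a potential. Their algorithm computes such potentials from optimistic iterates. We need a potential only for $\bv^\star$, and only in the analysis.

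\subsection{Notation and paper outline}

\paragraph{General notation.}
We write $[n]:=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The entries of $\bu\in\R^\cS$ and $\bq\in\R^\cA$ are $\bu(s)$ and $\bq_a(s)$. Inequalities, squares, absolute values, and signs of vectors are entrywise, with $\sign(0)=0$. We assume $\epsilon\le H$, since otherwise $\zero$ and any policy are $\epsilon$-optimal.

\paragraph{DMDP.}
Define the linear map $\bD:\R^\cS\to\R^\cA$ by
\[
(\bD\bu)_a(s):=\bu(s)-\gamma\,\bp_a(s)^\top\bu .
\]
Then $\bD\ones=\ones/H$. Since an average is at most a maximum, we have the \emph{maximum principle}:
\begin{equation}\label{eq:max}
\text{if }\ \bz(s)=\max_{s'}\bz(s')>0,\ \text{ then }\ (\bD\bz)_a(s)\ge(1-\gamma)\bz(s)>0\ \text{ for all }a\in\cA_s .
\end{equation}
The Bellman equations \cite{Put94} say the following. For every policy $\pi$, the vectors $\bD\bv^\pi$ and $\br$ agree at each pair $(s,\pi(s))$. Also $\bD\bv^\star\ge\br$, with equality for at least one action at each state; we call such an action \emph{optimal}. As rewards lie in $[0,1]$, we have $\zero\le\bv^\pi\le\bv^\star\le H\ones$.

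\paragraph{Outline.}
Section~\ref{sec:offline} analyzes the sign iteration and proves Theorem~\ref{thm:offline}. Section~\ref{sec:sample} bounds the error of sampled offsets and proves Theorem~\ref{thm:sample}.

\section{Offline algorithm}\label{sec:offline}

Both theorems use the routine \SignVI{} (Algorithm~\ref{alg:sign}), which accesses $\bP$ only through samples. We define its \emph{estimated residual} after $t$ iterations by
\[
\brho^{(t)}(s):=\max_{a\in\cA_s}\bq^{(t)}_a(s)-\bv^{(t)}(s).
\]

\begin{algorithm2e}[ht]
\caption{$\SignVI(\bv^{(0)},\bx,\alpha,N)$}\label{alg:sign}
\KwInput{Values $\bv^{(0)}\in\R^\cS$, offset $\bx\in\R^\cA$, accuracy $\alpha>0$, and iteration count $N$.}
$\tau=2\alpha/N$ and $\bq^{(0)}=\br+\gamma\bx$\;
\For{each iteration $t\in[N]$}{
  $\bd^{(t)}=\tau\sign(\brho^{(t-1)})$ and $\bv^{(t)}=\bv^{(t-1)}+\bd^{(t)}$\;
  \For{each $(s,a)\in\cA$}{
    Draw a fresh $s'\sim\bp_a(s)$ and set $\bq^{(t)}_a(s)=\bq^{(t-1)}_a(s)+\gamma\,\bd^{(t)}(s')$\;
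  }
}
\Return{$(\bv^{(N)},\pi)$, where $\pi(s)\in\argmax_{a\in\cA_s}\bq^{(N)}_a(s)$}
\end{algorithm2e}

The routine draws $N\Atot$ samples and takes $O(N\Atot)$ time. It updates its vectors in place, so it uses $O(\Atot)$ space.

The first two lemmas are deterministic: they hold for every outcome of the samples. The first says that a state with a large final residual has moved in one direction throughout.

\begin{lemma}\label{lem:chase}
If $\brho^{(N)}(s)>2\tau$, then $\bv^{(N)}(s)=\bv^{(0)}(s)+2\alpha$. If $\brho^{(N)}(s)<-2\tau$, then $\bv^{(N)}(s)=\bv^{(0)}(s)-2\alpha$.
\end{lemma}

\begin{proof}
In iteration $t$, each $\bq_a(s)$ changes by at most $\tau$, and hence so does $\max_a\bq_a(s)$. Therefore
\[
\brho^{(t-1)}(s)\ \ge\ \brho^{(t)}(s)+\bd^{(t)}(s)-\tau .
\]
Suppose $\brho^{(t)}(s)>2\tau$. Since $\bd^{(t)}(s)\ge-\tau$, the inequality gives $\brho^{(t-1)}(s)>0$. So in fact $\bd^{(t)}(s)=\tau$, and the same inequality gives $\brho^{(t-1)}(s)>2\tau$. Going backward from $t=N$, all $N$ steps at $s$ equal $\tau$, and they sum to $2\alpha$. The second claim is symmetric.
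\end{proof}

The second lemma turns a bound on the final error of $\bq$ into guarantees for both outputs.

\begin{lemma}\label{lem:compare}
Let $\bv^{(0)}$ be $\alpha$-optimal, let $(\bv,\pi)$ be the output of \SignVI, and let $\bxi:=\bq^{(N)}-\br-\gamma\bP\bv$. Suppose that
\[
|\bxi|+2\tau\ones\le\bD\bw\quad\text{for some $\bw\in\R^\cS$ with }\ \zero\le\bw\le\tfrac{\alpha}{2}\ones .
\]
Then $\bv^\star-\bw\le\bv\le\bv^\pi+\bw$. In particular, $\bv$ is $\alpha/2$-optimal and $\pi$ is $\alpha$-optimal.
\end{lemma}

\begin{proof}
By the definition of $\bxi$, we have $\brho^{(N)}(s)=\max_a(\br-\bD\bv+\bxi)_a(s)$, and $a=\pi(s)$ attains the maximum.

For the lower bound, suppose that $\bz:=\bv^\star-\bw-\bv$ has a positive maximum, attained at $s$. Let $a$ be an optimal action at $s$, so that $\br_a(s)=(\bD\bv^\star)_a(s)$. By \eqref{eq:max},
\[
\brho^{(N)}(s)\ge(\bD\bz+\bD\bw+\bxi)_a(s)>2\tau .
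\]
Lemma~\ref{lem:chase} gives $\bv(s)=\bv^{(0)}(s)+2\alpha\ge\bv^\star(s)+\alpha$, which contradicts $\bz(s)>0$.

For the upper bound, suppose that $\bz:=\bv-\bv^\pi-\bw$ has a positive maximum, attained at $s$. Let $a=\pi(s)$, so that $\br_a(s)=(\bD\bv^\pi)_a(s)$. By \eqref{eq:max},
\[
\brho^{(N)}(s)=(-\bD\bz-\bD\bw+\bxi)_a(s)<-2\tau .
\]
Lemma~\ref{lem:chase} gives $\bv(s)=\bv^{(0)}(s)-2\alpha\le\bv^\star(s)-\alpha$, which contradicts the lower bound.

Since $\bv^\pi\le\bv^\star$, the two bounds give $|\bv-\bv^\star|\le\bw$ and $\zero\le\bv^\star-\bv^\pi\le2\bw$.
\end{proof}

It remains to bound $\bxi$. We use a standard form of Freedman's inequality \cite{Fre75,BLLRS11}.

\begin{lemma}\label{lem:conc}
Let $b,\nu,\ell>0$. Let $X_1,\dots,X_N$ be martingale differences with $|X_t|\le b$ and conditional variances at most $\nu$. With probability at least $1-2e^{-\ell}$,
\[
\Big|\sum_{t\in[N]}X_t\Big|\le b\ell+\frac{N\nu}{b}.
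\]
\end{lemma}

\begin{proof}
Since $e^y\le1+y+y^2$ for $|y|\le1$, the conditional mean of $e^{X_t/b}$ is at most $1+\nu/b^2\le e^{\nu/b^2}$. Hence $\E\exp(\sum_tX_t/b)\le e^{N\nu/b^2}$. By Markov's inequality, $\sum_tX_t/b$ exceeds $\ell+N\nu/b^2$ with probability at most $e^{-\ell}$. The same holds for $-X_t$.
\end{proof}

Combining the lemmas shows that \SignVI{} halves the error whenever its offset is accurate.

\begin{corollary}\label{cor:halve}
Let $\ell\ge1$ and $N\ge2^9\ell H^2$. Fix $\alpha$-optimal values $\bv^{(0)}$ and an offset $\bx$ such that
\begin{equation}\label{eq:offset}
\gamma\,|\bx-\bP\bv^{(0)}|\le\bD\bu\quad\text{for some $\bu\in\R^\cS$ with }\ \zero\le\bu\le\tfrac{\alpha}{4}\ones .
\end{equation}
With probability at least $1-2\Atot e^{-\ell}$, $\SignVI(\bv^{(0)},\bx,\alpha,N)$ returns $\alpha/2$-optimal values and an $\alpha$-optimal policy.
\end{corollary}

\begin{proof}
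Fix $(s,a)$, and let $s_t$ be the state drawn for this pair in iteration $t$. Summing the updates gives
\[
\bxi_a(s)=\gamma(\bx-\bP\bv^{(0)})_a(s)+\sum_{t\in[N]}X_t,
\quad\text{where }X_t:=\gamma\big(\bd^{(t)}(s_t)-\bp_a(s)^\top\bd^{(t)}\big).
\]
The step $\bd^{(t)}$ is determined by the samples of earlier iterations. So the $X_t$ are martingale differences with conditional variances at most $\tau^2$, and $|X_t|\le2\tau=4\alpha/N\le b:=\alpha/(8H\ell)$. By Lemma~\ref{lem:conc}, with probability at least $1-2e^{-\ell}$,
\[
\Big|\sum_{t\in[N]}X_t\Big|+2\tau
\ \le\ \frac{\alpha}{8H}+\frac{32H\ell\alpha}{N}+\frac{4\alpha}{N}
\ \le\ \Big(\frac18+\frac1{16}+\frac1{128}\Big)\frac{\alpha}{H}
\ \le\ \frac{\alpha}{4H}.
\]
Take a union bound over $\cA$. Since $\bD\ones=\ones/H$, Lemma~\ref{lem:compare} applies with $\bw=\bu+\frac{\alpha}{4}\ones$.
\end{proof}

Algorithm~\ref{alg:offline} applies the corollary repeatedly with exact offsets.

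\begin{algorithm2e}[ht]
\caption{$\texttt{OfflineSignVI}(\epsilon,\delta)$}\label{alg:offline}
\KwInput{Accuracy $\epsilon\in(0,H]$ and failure probability $\delta\in(0,1)$.}
$K=1+\lceil\log_2(H/\epsilon)\rceil$, $\ell=\log(4\Atot K/\delta)$, and $\bv_0=\zero$\;
\For{each epoch $k\in[K]$}{
  $\alpha_k=2^{1-k}H$\;
  $(\bv_k,\pi_k)=\SignVI(\bv_{k-1},\bP\bv_{k-1},\alpha_k,\lceil2^9\ell H^2\rceil)$\;
}
\Return{$(\bv_K,\pi_K)$}
\end{algorithm2e}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
Run Algorithm~\ref{alg:offline}. The vector $\bv_0=\zero$ is $\alpha_1$-optimal. Condition on the epochs before $k$, and suppose that $\bv_{k-1}$ is $\alpha_k$-optimal. By Corollary~\ref{cor:halve} with $\bu=\zero$, except with probability $\delta/K$, the values $\bv_k$ are $\alpha_k/2$-optimal and $\pi_k$ is $\alpha_k$-optimal. So all epochs succeed with probability at least $1-\delta$, and $\alpha_K\le\epsilon$.

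After storing the prefix sums of each row of $\bP$ in $O(\nnz(\bP))$ time, we can draw a sample in $\otilde(1)$ time by binary search. Each of the $K=\otilde(1)$ epochs then takes $\otilde(\nnz(\bP)+\Atot H^2)$ time.
\end{proof}

\section{Sample setting algorithm}\label{sec:sample}

With only a generative model, we replace the exact offset by a sample mean (Algorithm~\ref{alg:sample}). All that is left to prove is that this mean satisfies \eqref{eq:offset}.

\begin{algorithm2e}[ht]
\caption{$\texttt{SampleSignVI}(\epsilon,\delta)$}\label{alg:sample}
\KwInput{Accuracy $\epsilon\in(0,H]$ and failure probability $\delta\in(0,1)$.}
$K=1+\lceil\log_2(H/\epsilon)\rceil$, $\ell=\log(4\Atot K/\delta)$, and $\bv_0=\zero$\;
\For{each epoch $k\in[K]$}{
  $\alpha_k=2^{1-k}H$ and $N_k=\lceil2^9\ell(H^3\alpha_k^{-2}+H^2)\rceil$\;
  \For{each $(s,a)\in\cA$}{
    Set $\bx_a(s)$ to the mean of $\bv_{k-1}(s')$ over $N_k$ fresh draws $s'\sim\bp_a(s)$\;
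  }
  $(\bv_k,\pi_k)=\SignVI(\bv_{k-1},\bx,\alpha_k,N_k)$\;
}
\Return{$(\bv_K,\pi_K)$}
\end{algorithm2e}

We first bound the variance of $\bv^\star$ under every action using one potential.

\begin{lemma}\label{lem:variance}
Let $\bphi:=2H\bv^\star-(\bv^\star)^2$. Then $\zero\le\bphi\le H^2\ones$, and for every $(s,a)\in\cA$,
\[
\gamma\Var_{s'\sim\bp_a(s)}[\bv^\star(s')]\le(\bD\bphi)_a(s).
\]
\end{lemma}

\begin{proof}
The first claim holds because $\zero\le\bv^\star\le H\ones$. For the second, let $y=\bv^\star(s)$ and $Y=\bv^\star(s')$ with $s'\sim\bp_a(s)$. Then
\begin{align*}
(\bD\bphi)_a(s)&=2H(y-\gamma\E Y)-y^2+\gamma\E[Y^2]\\
&=\gamma\,\E[(Y-y)^2]+2(H-y)(y-\gamma\E Y)+(1-\gamma)y^2 .
\end{align*}
The first term is at least $\gamma\Var[Y]$. The other two are nonnegative, since $y\le H$ and $y-\gamma\E Y=(\bD\bv^\star)_a(s)\ge\br_a(s)\ge0$.
\end{proof}

The bound of Lemma~\ref{lem:conc} is linear in the variance, so it now yields \eqref{eq:offset} directly.

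\begin{lemma}\label{lem:offset}
Let $0<\alpha\le H$, $\ell\ge1$, and $N\ge2^9\ell(H^3\alpha^{-2}+H^2)$. Fix $\alpha$-optimal values $\bv^{(0)}$. For each $(s,a)\in\cA$, let $\bx_a(s)$ be the mean of $\bv^{(0)}(s')$ over $N$ independent draws $s'\sim\bp_a(s)$. Then \eqref{eq:offset} holds with probability at least $1-2\Atot e^{-\ell}$.
\end{lemma}

\begin{proof}
Fix $(s,a)$ and call its draws $s_1,\dots,s_N$. Then $\gamma(\bx-\bP\bv^{(0)})_a(s)$ is the sum of the independent, mean-zero variables
\[
X_t:=\frac{\gamma}{N}\big(\bv^{(0)}(s_t)-\bp_a(s)^\top\bv^{(0)}\big).
\]
The entries of $\bv^{(0)}$ lie in $[-H,2H]$, and $N\ge2^9\ell H^2/\alpha$ because $\alpha\le H$. So $|X_t|\le3H/N\le b:=\alpha/(8H\ell)$. Writing $\bv^{(0)}=\bv^\star+(\bv^{(0)}-\bv^\star)$ and using Lemma~\ref{lem:variance},
\[
N^2\Var[X_t]\le2\gamma^2\Var[\bv^\star(s_t)]+2\alpha^2\le2(\bD\bphi)_a(s)+2\alpha^2 .
\]
By Lemma~\ref{lem:conc} and a union bound over $\cA$, with probability at least $1-2\Atot e^{-\ell}$,
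\[
\gamma\,|\bx-\bP\bv^{(0)}|
\ \le\ \frac{\alpha}{8H}\ones+\frac{16H\ell}{\alpha N}\big(\bD\bphi+\alpha^2\ones\big)
\ \le\ \frac{\alpha}{8H}\ones+\frac{\alpha}{32H^2}\bD\bphi+\frac{\alpha}{32H}\ones .
\]
The last step uses $\bD\bphi\ge\zero$ and $N\ge2^9\ell H^3\alpha^{-2}$ for the middle term, and $N\ge2^9\ell H^2$ for the final term. The right side equals $\bD\bu$ for $\bu:=\frac{\alpha}{32}(5\cdot\ones+\bphi/H^2)$, and $\zero\le\bu\le\frac{6\alpha}{32}\ones\le\frac{\alpha}{4}\ones$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Run Algorithm~\ref{alg:sample}. The vector $\bv_0=\zero$ is $\alpha_1$-optimal. Condition on the epochs before $k$, and suppose that $\bv_{k-1}$ is $\alpha_k$-optimal. Apply Lemma~\ref{lem:offset}, and then Corollary~\ref{cor:halve} conditionally on $\bx$. Except with probability $4\Atot e^{-\ell}=\delta/K$, the values $\bv_k$ are $\alpha_k/2$-optimal and $\pi_k$ is $\alpha_k$-optimal. So all epochs succeed with probability at least $1-\delta$. In that case both outputs are $\epsilon$-optimal, as $\alpha_K\le\epsilon$.

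Epoch $k$ draws $2N_k\Atot$ samples and takes $O(N_k\Atot)$ time. The $\alpha_k$ halve and $\alpha_K>\epsilon/2$, so $\sum_k\alpha_k^{-2}=O(\epsilon^{-2})$. The total number of samples and the total time are therefore
\[
O\big(\Atot\,\ell\,[H^3\epsilon^{-2}+KH^2]\big)=\otilde\big(\Atot[H^3\epsilon^{-2}+H^2]\big).
\]
Each sample is added to a running sum and then discarded. Only the current $\bx$, $\bq$, $\bv$, $\bd$, and $\pi$ are stored, which takes $O(\Atot)$ space.
\end{proof}

\section{Conclusion}

We reproved the sample, time, and space bounds of \cite{JKSW24} using sign steps, plain sample means, and a greedy policy. The simplification comes from Lemma~\ref{lem:chase}. It describes the last iterate for every outcome of the samples, so the only probabilistic task in an epoch is to bound two sums per state-action pair.

In our proof, the additive $H^2$ term arises from worst-case variance bounds for the steps $\bd^{(t)}$ and for $\bv^{(0)}-\bv^\star$. It would be interesting to know whether an equally short argument can remove this term, matching the sample complexity of \cite{CLZ26} in $O(\Atot)$ space.

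\end{document}
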